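\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\strong}{\boxtimes}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dcup}{\mathbin{\dot\cup}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{\underline{#1}}\ }

\title{Odd Powers of the Pentagon Beat the Product Code\\ from Length Seven On}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
The largest zero-error code of even length $2k$ for the pentagon $C_5$ has
$5^k$ words, by the work of Shannon and Lov\'asz. At odd length $2k+1$ the
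natural candidate is the product code with $2\cdot5^k$ words. It is optimal
at lengths one and three, and to our knowledge no larger code was known at
any odd length.

We show that the product code is suboptimal at every odd length from seven
on. We give an explicit code with $252$ words in $C_5^{\strong7}$ and prove
that
$\lim_{k\to\infty}\alpha(C_5^{\strong(2k+1)})/5^k\ge 113/56$.
The construction uses a product rule in which, unlike in the recent
recursions for $C_7$, one factor needs no private pairs. That factor, which
we call a catalyst, can be built from codes that already attain capacity.

We then show that enough copies of any nonempty code for a non-bipartite,
triangle-free, vertex-transitive graph can be assembled into a catalyst. In
particular, for every odd $n\ge5$, every $d\ge1$ and all sufficiently large
$k$,
\[
\alpha\bigl(C_n^{\strong(kd+1)}\bigr)>\alpha(C_n)\,\alpha\bigl(C_n^{\strong d}\bigr)^k .
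\]
These results concern code sizes at finite length and give no new bound on
a Shannon capacity. Length five remains open for the pentagon.
\end{abstract}

\section{Introduction}\label{sec:intro}

A channel that must be used without any error is described by a graph $G$
whose edges join the inputs that the receiver may mix up~\cite{Shannon}. A
zero-error code of length $N$ is an independent set in the strong power
$G^{\strong N}$, so the best code has $\alpha(G^{\strong N})$ words. The
growth rate
$\Theta(G)=\sup_N\alpha(G^{\strong N})^{1/N}$
is the Shannon capacity of $G$.

The simplest way to make a long code is to repeat a good block as often as
it fits, and to fill the remaining positions with a shorter code. If the
block attains the capacity, this is optimal at every multiple of its length.
This paper asks whether it is optimal at the other lengths.

\paragraph{The pentagon at odd lengths.}
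Shannon's five-word code of length two~\cite{Shannon} and Lov\'asz's theorem
$\Theta(C_5)=\sqrt5$~\cite{Lovasz} give
\begin{equation}\label{eq:classical}
\alpha\bigl(C_5^{\strong 2k}\bigr)=5^k,
\qquad
2\cdot5^k\le\alpha\bigl(C_5^{\strong(2k+1)}\bigr)\le\sqrt5\cdot5^k .
\end{equation}
Baumert, McEliece, Rodemich, Rumsey, Stanley and Taylor~\cite{Baumert}
proved in 1971 that $\alpha(C_5^{\strong3})=10$, so the product code is
optimal at length three. The tables of Mathew and
\"Osterg\aa rd~\cite{MO} record $50\le\alpha(C_5^{\strong5})\le55$, again
with the product code as the lower bound. We know of no earlier improvement
of the lower bound in~\eqref{eq:classical} for any $k$. Irregular sequences
$\alpha(G^{\strong N})$ are known for graphs designed for that
purpose~\cite{AL,Chen}. Here the graph is fixed in advance.

\paragraph{Recent improvements on product codes.}
For $C_7$, Itty, Rosin, Carstensen and Reichman~\cite{Itty} improved on the
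square of the $367$-word code of Polak and Schrijver~\cite{PS}.
Gao~\cite{Gao} turned their construction into a recursion, and Buys, Polak
and Zuiddam~\cite{BPZ} applied it to further odd cycles.
Tandon~\cite{Tandon} strengthened the recursion by using different codes
on different branches. He stressed that codes of equal size can differ in
their value for a later product.

The gain in Gao's product requires \emph{private pairs} in both factors,
that is, codewords that can be moved while the others stay fixed. Optimal
pentagon codes of even length have none (Remark~\ref{rem:rigid}). We show
that Tandon's observation nevertheless applies to them. The useful freedom
is the choice of which coordinates are grouped into a block, and this choice
can vary from branch to branch.

\begin{table}[t]
\centering
\caption{Bounds on $\alpha(C_5^{\strong N})$ for odd $N$. The upper bound for
$N=3$ is from~\cite{Baumert}, and those for $N\ge5$ are from~\cite{Lovasz}.}
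\label{tab:pentagon}
\medskip
\begin{tabular}{lrrrrrrr}
\toprule
Length $N$ & 1 & 3 & 5 & 7 & 9 & 11 & 13\\
\midrule
Product code & 2 & 10 & 50 & 250 & 1250 & 6250 & 31250\\
\textbf{Theorem~\ref{thm:pentagon}} & & & & \textbf{252} & \textbf{1260} & \textbf{6300} & \textbf{31526}\\
Upper bound & 2 & 10 & 55 & 279 & 1397 & 6987 & 34938\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our contribution and organization of the paper.}
Section~\ref{sec:background} collects the background.
Section~\ref{sec:rule} introduces catalysts, proves their product rule
(Theorem~\ref{thm:product}), and applies it to the pentagon.
Theorem~\ref{thm:pentagon} gives
\begin{equation}
\alpha\bigl(C_5^{\strong7}\bigr)\ge252,
\qquad
\lim_{k\to\infty}\frac{\alpha\bigl(C_5^{\strong(2k+1)}\bigr)}{5^k}\ge\frac{113}{56}=2.0178\ldots,
\end{equation}
so the product code is suboptimal at every odd length from seven on
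(Table~\ref{tab:pentagon}).

Section~\ref{sec:general} shows that the effect does not depend on the
algebra of Shannon's code. Every nonempty code for a non-bipartite,
triangle-free, vertex-transitive graph yields a catalyst
(Theorem~\ref{thm:catalyst}). It follows (Theorem~\ref{thm:cycles}) that
there is no odd $n\ge5$ and no $d\ge1$ for which
\begin{equation}\label{eq:formula}
\alpha\bigl(C_n^{\strong(kd+r)}\bigr)
=\alpha\bigl(C_n^{\strong d}\bigr)^k\,\alpha\bigl(C_n^{\strong r}\bigr)
\qquad\text{for all $k\ge0$ and $1\le r\le d$.}
\end{equation}
This holds whether or not the capacity of $C_n$ is attained at a finite
length. For $n=2^d+1\ge5$, we also improve on the products of the codes
of~\cite{Baumert} at every sufficiently large length not divisible by $d$.

\section{Problem Statement and Background}\label{sec:background}

\subsection{Codes and separation}

All graphs are finite and simple. Vertices $u,v$ are \emph{confusable},
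written $u\simeq v$, if they are equal or adjacent. Otherwise they are
\emph{separated}. Two words in a strong product are confusable exactly when
they are confusable in every coordinate. We write $N(v)$ for the set of
vertices confusable with $v$.

A \emph{code} is an independent set. For sets $A,B$ we write $A\perp B$ if
every vertex of $A$ is separated from every vertex of $B$. Such sets are
disjoint, and if both are codes then so is their union. Disjoint subsets of
one code are separated. Also, $(A\times A')\perp(B\times B')$ whenever
$A\perp B$ or $A'\perp B'$.

The vertex set of $C_n$ is $\Z_n$, with $u\simeq v$ when $u-v\in\{0,\pm1\}$.

\subsection{The classical bounds for odd cycles}

The next two lemmas are standard and go back to~\cite{Baumert} for cycles.
We include proofs, since the sets in the second lemma are needed later.

\begin{lemma}\label{lem:average}
Let $\Gamma$ be a regular graph of degree $\Delta\ge1$ on $n$ vertices. Then
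$\alpha(\Gamma^{\strong d})\le(n/2)^{d-1}\alpha(\Gamma)$ for every $d\ge1$.
If $\Gamma$ is not bipartite, then $\alpha(\Gamma^{\strong d})<(n/2)^d$.
\end{lemma}

\begin{proof}
Let $I$ be a code of length $d\ge2$. For an edge $uv$, the words of $I$ that
begin with $u$ or $v$ are pairwise separated in their remaining coordinates.
There are therefore at most $\alpha(\Gamma^{\strong(d-1)})$ of them. Summing
over the $n\Delta/2$ edges gives
$|I|\le(n/2)\,\alpha(\Gamma^{\strong(d-1)})$, and the first claim follows.

An independent set $A$ of $\Gamma$ meets exactly $\Delta|A|$ edges. Hence
$|A|\le n/2$, and in case of equality $A$ meets every edge, so $\Gamma$ is
bipartite.
\end{proof}

\begin{lemma}\label{lem:baumert}
Let $n=2^d+1$ with $d\ge2$, let $1\le r\le d$, and put $q=2^r$. For
$c\in\Z_n$ let
\[
L_c=\{x\in\Z_n^r:\ x_1+2x_2+\cdots+2^{r-1}x_r=c\}.
\]
Each $L_c$ is a code of size $n^{r-1}$, and $L_c\perp L_{c'}$ whenever $c$ and
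$c'$ have cyclic distance at least $q$. Moreover,
$\alpha(C_n^{\strong r})=(n/2)^r(1-1/n)$.
\end{lemma}

\begin{proof}
Distinct confusable words differ by a nonzero $e\in\{0,\pm1\}^r$. The integer
$\sum_i2^{i-1}e_i$ is nonzero and has absolute value at most $q-1<n$. This
proves the claims about the sets $L_c$. With $m=(n-1)/q$, the union
$L_0\cup L_q\cup\cdots\cup L_{(m-1)q}$ is a code of size
$mn^{r-1}=(n/2)^r(1-1/n)$. It meets the bound of Lemma~\ref{lem:average}.
\end{proof}

\subsection{Gao's product and private pairs}

\begin{definition}[Private pair~\cite{Gao}]
A pair $(u,v)$ is \emph{private} for a code $I$ if $u\in I$, $v\notin I$ and
$N(v)\cap I=\{u\}$. In that case $(I\setminus\{u\})\perp\{u,v\}$.
\end{definition}

A gadget in the sense of Gao consists of a code of size $a$, a family of $t$
private pairs, and an auxiliary code of size $s$, subject to certain
separation conditions. Two gadgets yield a code of size
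\[
(a_1-t_1)(a_2-t_2)+t_1s_2+s_1t_2
\]
in the strong product~\cite{Gao}; see also~\cite[Lemma~1]{Tandon}. If
$s_1=a_1$ and $s_2=a_2$, this equals $a_1a_2+t_1t_2$. If the second code is
optimal and $t_2=0$, it is at most $a_1a_2$. We quote the formula only for
comparison, and none of our proofs uses it.

\section{A Product Rule with One Rigid Factor}\label{sec:rule}

\paragraph{Motivation.}
A code in $C_5\strong H$ is a list of five codes of $H$, one for each first
letter, in which cyclically consecutive codes are separated. Take two codes
$T,T'$ of $H$ of size $M$, and place them over the letters $1$ and $4$. This
gives $2M$ words, however $T$ and $T'$ are related.

Now try to insert a word $(0,z)$. The words of $T$ confusable with $z$ can
make room by moving from letter $1$ to letter $2$. Those of $T'$ can move from
$4$ to $3$. Since $2\simeq3$, this succeeds if the two sets of moved words are
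separated in $H$. Neither $T$ nor $T'$ has been changed, so no private pair
in $H$ is needed.

\paragraph{Overview of the construction.}
The next two definitions record what this argument needs from each factor.

\begin{definition}[Catalyst]\label{def:catalyst}
A \emph{catalyst} with profile $(M,\zeta)$ in a graph $H$ consists of two codes
$T=S\dcup F$ and $T'=S'\dcup F'$ of size $M$, and a code $Z$ of size
$\zeta\ge1$, such that
\[
Z\perp F,\qquad Z\perp F',\qquad S\perp S'.
\]
\end{definition}

\begin{definition}[Chain]\label{def:chain}
A \emph{chain} with profile $(a,y,j)$ in a graph $G$ consists of codes
$V_0,\ldots,V_{2j+1}$ and a \emph{target} code $Y$ of size $y\ge1$ such that
\[
V_i\perp V_{i+1}\ \text{ and }\ |V_i|+|V_{i+1}|=a\quad(0\le i\le2j),
\qquad Y\perp V_0,\qquad Y\perp V_{2j+1}.
\]
\end{definition}

\noindent\textit{Example 1.} For odd $n\ge5$, the sets
\[
V_0=\{3,5,\ldots,n-2\},\quad V_1=\{1\},\quad
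V_2=\{4,6,\ldots,n-1\},\quad V_3=\{2\},\quad Y=\{0\}
\]
form a chain in $C_n$ with profile $(\alpha(C_n),1,1)$.

\begin{theorem}[Product of a chain and a catalyst]\label{thm:product}
Suppose that $G$ has a chain with profile $(a,y,j)$, where $j\ge1$, and that
$H$ has a catalyst with profile $(M,\zeta)$. Then $G\strong H$ has a chain with
profile $(aM,\,y\zeta,\,j-1)$. Consequently,
\[
\alpha\bigl(G\strong H^{\strong j}\bigr)\ge aM^j+y\zeta^j .
\]
\end{theorem}

\begin{proof}
Take the target $Y\times Z$ and the sets
\begin{align*}
U_0&=(V_0\times S')\cup(V_2\times F'),\\
U_i&=(V_i\times F)\cup(V_{i+2}\times S)\qquad(1\le i\le2j-1).
\end{align*}
Each $U_i$ is a code, because $S'\perp F'$ and $S\perp F$. The size condition
of a chain gives $|V_i|=|V_{i+2}|$. Hence $|U_i|=M|V_i|$ and
$|U_i|+|U_{i+1}|=aM$.

We check $U_0\perp U_1$. The block $V_0\times S'$ is separated from
$V_1\times F$ because $V_0\perp V_1$, and from $V_3\times S$ because
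$S'\perp S$. The block $V_2\times F'$ is separated from both, because
$V_2\perp V_1$ and $V_2\perp V_3$.

For $1\le i\le2j-2$, the two blocks of $U_i$ and $U_{i+1}$ over $F$ are
separated because $V_i\perp V_{i+1}$. The two blocks over $S$ are separated
because $V_{i+2}\perp V_{i+3}$. The mixed pairs are separated because
$S\perp F$. Thus $U_i\perp U_{i+1}$.

The target is separated from $U_0$ because $Y\perp V_0$ and $Z\perp F'$. It is
separated from $U_{2j-1}$ because $Z\perp F$ and $Y\perp V_{2j+1}$. This proves
the first claim.

After $j$ applications we have a chain with profile $(aM^j,y\zeta^j,0)$. Its two
codes and its target are pairwise separated, so their union is a code of the
stated size.
\end{proof}

\begin{remark}[\textbf{Relation to earlier constructions}]
For $j=1$, the rule pairs five sets in one factor with five in the other, on
the pattern of Shannon's code for $C_5^{\strong2}$. Gao's product can be read
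in the same way. Shortening a path by two with each new factor follows the
construction of Bohman and Holzman~\cite{BH} for complements of odd cycles,
in the form given by Zhu~\cite{Zhu}. There, each new factor supplies a chain
of its own. The pattern of five sets in Definition~\ref{def:catalyst} also
occurs in Hardy-type proofs of quantum contextuality~\cite{Cabello}. The
main new step below is to realize this pattern with codes that may be optimal.
\end{remark}

\subsection{A code with 252 words in \texorpdfstring{$C_5^{\strong7}$}{the seventh power of the pentagon}}

\begin{theorem}\label{thm:pentagon}
We have $\alpha(C_5^{\strong7})\ge252$. More generally, for every $k\ge0$,
\begin{equation}\label{eq:recursion}
\alpha\bigl(C_5^{\strong(2k+7)}\bigr)\ge226\cdot5^k+13\,\alpha\bigl(C_5^{\strong(2k+1)}\bigr).
\end{equation}
Consequently $\alpha(C_5^{\strong(2k+1)})>2\cdot5^k$ for every $k\ge3$, and
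\[
\frac{113}{56}\le\lim_{k\to\infty}\frac{\alpha\bigl(C_5^{\strong(2k+1)}\bigr)}{5^k}\le\sqrt5 .
\]
\end{theorem}

\begin{proof}
Letters are computed modulo $5$. The two coordinates of a pair are indexed by
$\Z_2$, and sums of indices are computed modulo $2$. The symbols $a,b,e$ denote
letters in $\{0,1\}$.

\step{Step 1: The two-letter code.}
The set $D=\{(t,2t):t\in\Z_5\}$ is a code, since twice a difference $\pm1$ is
$\pm2$. For the same reason, the graph of any affine map of slope $\pm2$ is a
code. Name the five words of $K=D+(3,3)$ as follows:
\[
\kappa_{0,0}=(4,0),\quad \kappa_{0,1}=(2,1),\quad
\kappa_{1,0}=(1,4),\quad \kappa_{1,1}=(0,2),\quad \kappa_*=(3,3).
\]
Among the letters $0$ and $1$, the letter $4$ is confusable only with $0$, the
letter $2$ only with $1$, and the letter $3$ with neither. Therefore, for every
$x\in\{0,1\}^2$,
\begin{equation}\label{eq:read}
x\not\simeq\kappa_*,
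\qquad\text{and}\qquad
x\simeq\kappa_{i,a}\ \Longrightarrow\ x_i=a .
\end{equation}
For use below, put $D(\kappa_{i,a})=D+(2a+1,2a+1)$ and $D(\kappa_*)=D$.

\step{Step 2: Two codes of length six.}
Write a word of length six as $(x,y,c)$ with $x,y,c\in\Z_5^2$. Let $T$ consist
of the words
\begin{align*}
&(\kappa_{i,a},\,y,\,c) &&\text{with } y\in\Z_5^2
\text{ and } c_{i+j}=2(a+y_j)\text{ for both } j\in\Z_2,\\
&(\kappa_*,\,y,\,c) &&\text{with } y\in K\text{ and } c\in D(y).
\intertext{Let $T'$ consist of the words}
&(x,\,\kappa_{j,b},\,c) &&\text{with } x\in\Z_5^2
\text{ and } c_{i+j}=2(1+b-x_i)\text{ for both } i\in\Z_2,\\
&(x,\,\kappa_*,\,c) &&\text{with } x\in K\text{ and } c\in D(x).
\end{align*}
Words of $T$ with different first pairs are separated, because $K$ is a code.
For a fixed first pair, the other four coordinates carry a product of two
five-word codes. Hence $T$ is a code of size $125$. The same argument, starting
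from the second pair, applies to $T'$. Define
\begin{align*}
S&=\{(x,y,c)\in T:\ x\ne\kappa_*,\ y\in\{0,1\}^2\}, & F&=T\setminus S,\\
S'&=\{(x,y,c)\in T':\ y\ne\kappa_*,\ x\in\{0,1\}^2\}, & F'&=T'\setminus S',
\end{align*}
and let $Z=\{z_0,z_1\}$, where
\[
z_e=\bigl((e,e),\,(e,e),\,(2e+1,2e+1)\bigr).
\]
The last letters of $z_0$ and $z_1$ are $1$ and $3$, so $Z$ is a code.

\step{Step 3: The catalyst conditions.}
Suppose that $(\kappa_{i,a},y,c)\in S$ and $(x,\kappa_{j,b},c')\in S'$ are
confusable in the first four coordinates. By~\eqref{eq:read}, $x_i=a$ and
$y_j=b$. Then
\[
c_{i+j}-c'_{i+j}=2(a+b)-2(1+b-a)=4a-2=\pm2,
\]
so the two words are separated. This proves $S\perp S'$.

Next, suppose that $(x,y,c)\in T$ is confusable with $z_e$.
By~\eqref{eq:read}, $x=\kappa_{i,e}$ for some $i$. For each $j$ we have
\[
2y_j-1=c_{i+j}-(2e+1)\in\{0,\pm1\},
\]
so $y_j\in\{0,1,3\}$. The value $3$ is excluded because $y_j\simeq e$. Thus the
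word lies in $S$, which proves $Z\perp F$.

Finally, suppose that $(x,y,c)\in T'$ is confusable with $z_e$. Then
$y=\kappa_{j,e}$ for some $j$, and $1-2x_i=c_{i+j}-(2e+1)\in\{0,\pm1\}$ for each
$i$. As before, this forces $x\in\{0,1\}^2$. Hence $Z\perp F'$.

We have a catalyst with profile $(125,2)$. With the chain of Example~1,
Theorem~\ref{thm:product} produces the code
\begin{equation}\label{eq:code}
\mathcal C=(\{0\}\times Z)\cup(\{1\}\times F)\cup(\{2\}\times S)
\cup(\{3\}\times S')\cup(\{4\}\times F')
\end{equation}
of size $2+125+125=252$.

\step{Step 4: Recursion.}
Let $W$ consist of the $5+4+4=13$ words
\[
(\kappa_*,\kappa_*,c)\ \ (c\in D),\qquad
\bigl(\kappa_*,\kappa_{j,b},(2b+1,2b+1)\bigr),\qquad
\bigl(\kappa_{i,a},\kappa_*,(2a+1,2a+1)\bigr).
\]
Since $2(a+3)=2a+1$ and $2(1+b-3)=2b+1$, all of them lie in both $T$ and $T'$.
None lies in $S\cup S'$, so $W\subseteq F\cap F'$. Each $w\in W$ is therefore
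separated from every other word of $T\cup T'\cup Z$.

Delete the $26$ words of $\{1,4\}\times W$ from $\mathcal C$, leaving a code
$\mathcal C^\circ$ of size $226$. Let $J$ be an optimal code of length $2k+1$.
By the previous paragraph,
\[
(\mathcal C^\circ\times D^k)\ \cup\
\{(u_0,w,u_1,\ldots,u_{2k}):\ w\in W,\ (u_0,\ldots,u_{2k})\in J\}
\]
is a code of length $2k+7$. This proves~\eqref{eq:recursion}.

Put $\gamma_k=\alpha(C_5^{\strong(2k+1)})/5^k$. Taking products with $D$ shows
that $\gamma_k$ is nondecreasing, so $\gamma_k\ge252/125>2$ for $k\ge3$.
By~\eqref{eq:classical}, $\gamma_k$ converges to some $\gamma\le\sqrt5$.
Inequality~\eqref{eq:recursion} reads $125\gamma_{k+3}\ge226+13\gamma_k$. Hence
$\gamma\ge226/112=113/56$.
\end{proof}

\begin{remark}[\textbf{Intuition behind the construction}]
In a possible conflict between $S$ and $S'$, the first word specifies an index
$i$ and the second an index $j$. Neither code can depend on the other's index.
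The code $T$ therefore pairs every $y_j$ with $c_{i+j}$, and $T'$ pairs every
$x_i$ with $c_{i+j}$. Whatever $i$ and $j$ turn out to be, the two relevant
letters land in the same coordinate. This is why the pairing of coordinates
changes from branch to branch.
\end{remark}

\section{Catalysts from Arbitrary Codes}\label{sec:general}

For longer odd cycles we do not know what the optimal codes look like. We now
construct a catalyst using only the size of a code and the symmetry of the
graph.

\subsection{The general construction}

\paragraph{Overview of our construction.}
The coordinates are split into two sets $A$ and $B$. The code $T$ is fixed on
$A$, and its part on $B$ depends on the word chosen on $A$. For $T'$ the roles
are reversed. The choices in $T$ leave each relevant word of $T'$ with a
short list of possible conflicts, and the choices in $T'$ exclude that list.
This two-stage scheme is adapted from hat-guessing strategies on complete
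bipartite graphs~\cite{Butler,GG}.

\begin{theorem}\label{thm:catalyst}
Let $\Gamma$ be a vertex-transitive graph of degree $\Delta\ge1$ on $n$
vertices, in which every edge lies in at most $\tau$ triangles. Let $I$ be a
code in $\Gamma^{\strong d}$ of size $M$, where
\begin{equation}\label{eq:hyp}
1\le M<\Bigl(\frac{n}{\tau+2}\Bigr)^d .
\end{equation}
Then there is a positive integer $k_0$, depending only on $d$ and $\Delta$, such
that $\Gamma^{\strong k_0d}$ has a catalyst with profile $(M^{k_0},1)$. If
$\Gamma$ is triangle-free and not bipartite, then~\eqref{eq:hyp} holds with
$\tau=0$ for every nonempty code.
\end{theorem}

\begin{proof}
The last sentence follows from Lemma~\ref{lem:average}. For the construction,
fix a vertex $o$ and let $U=N(o)\setminus\{o\}$. Call a word \emph{near} if all
its letters lie in $N(o)$. The \emph{weight} of a near word is its number of
letters in $U$. A code on $hd$ coordinates is \emph{full} if it has $M^h$ words.
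A code \emph{excludes} a word $w$ if all its near words are separated from $w$.

\step{Step 1: Excluding one short word.}
Let $w\in U^d$. The box $\prod_{i=1}^d\bigl(N(o)\cap N(w_i)\bigr)$ has at most
$(\tau+2)^d$ elements. Apply independent, uniformly random automorphisms of
$\Gamma$ to the $d$ coordinates of $I$. The image of each word is uniformly
distributed. By~\eqref{eq:hyp}, the expected number of images in the box is less
than $1$.

Hence some image $I_w$ of $I$ misses the box, which means that $I_w$ excludes
$w$. In particular $(o,\ldots,o)\notin I_w$, so every near word of $I_w$ has
positive weight.

Fix one such code and let $R_h$ be the product of $h$ copies of it. Then $R_h$
is full, and all its near words have weight at least $h$.

\step{Step 2: Excluding a list.}
We claim the following.
\begin{quote}
$(*)$ If $w^{(1)},\ldots,w^{(\ell)}$ are near words on $hd$ coordinates, each of
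weight at least $\ell d$, then some full code excludes all of them.
\end{quote}
Choose greedily disjoint sets $Q_1,\ldots,Q_\ell$ of $d$ coordinates each, such
that $w^{(i)}$ has only letters from $U$ on $Q_i$. The weight assumption makes
this possible. On $Q_i$, use the code of Step~1 that excludes the restriction of
$w^{(i)}$. Divide the remaining coordinates into blocks of size $d$, and use $I$
on each. The product of these codes proves $(*)$.

\step{Step 3: The code $T$.}
Let $\mathcal P$ be the set of all near words of length $d^2$ and weight at
least $d$, and put $p=|\mathcal P|$. By $(*)$, for each $w\in\mathcal P$ there
is a full code $K_w$ of length $d^2$ that excludes $w$.

Let $A$ be a set of $pd^2$ coordinates. Let $\mathcal X$ be the set of all near
words on $A$ of weight at least $pd$. For every $p$-element subset
$E\subseteq\mathcal X$, fix a bijection $\varphi_E:E\to\mathcal P$ and a new set
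$B_E$ of $d^2$ coordinates. Let $B$ be the disjoint union of the sets $B_E$. The
total number of coordinates is $k_0d$, where
\[
k_0=pd+d\binom{|\mathcal X|}{p}.
\]
This number depends only on $d$ and $\Delta$.

Put the code $R_{pd}$ on $A$. For $x\in R_{pd}$, let $T_x$ be the product code on
$B$ whose factor on $B_E$ is $K_{\varphi_E(x)}$ if $x\in E$, and $R_d$ otherwise.
Define
\[
T=\{(x,v):\ x\in R_{pd},\ v\in T_x\}.
\]
Words with different $x$ are separated on $A$, and distinct words with the same
$x$ are separated on $B$. So $T$ is a code of size $M^{k_0}$.

\step{Step 4: The code $T'$.}
Let $R'$ be the product code on $B$ with factor $R_d$ on every $B_E$. For a near
word $y\in R'$, each restriction $y_E=y|_{B_E}$ belongs to $\mathcal P$. Define
\[
\mathcal L(y)=\{x\in\mathcal X:\ \varphi_E(x)\ne y_E\text{ for every $E$ containing $x$}\}.
\]
Then $|\mathcal L(y)|<p$. Otherwise $\mathcal L(y)$ would contain a $p$-element
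set $E$, and the element $\varphi_E^{-1}(y_E)$ of $E$ would violate the
definition of $\mathcal L(y)$.

All words of $\mathcal L(y)$ have weight at least $pd$. By $(*)$, some full code
$T'_y$ on $A$ excludes all of them. For $y\in R'$ that is not near, let
$T'_y=R_{pd}$. Define
\[
T'=\{(u,y):\ y\in R',\ u\in T'_y\}.
\]
This is also a code of size $M^{k_0}$.

\step{Step 5: The catalyst conditions.}
Let $Z=\{(o,\ldots,o)\}$. Let $S$ and $S'$ be the sets of near words of $T$ and
$T'$, and let $F$ and $F'$ be their complements in these codes. By the definition
of a near word, $Z\perp F$ and $Z\perp F'$.

Take $(x,v)\in S$ and $(u,y)\in S'$. Since $x$ is a near word of $R_{pd}$, it
belongs to $\mathcal X$. If $x\in\mathcal L(y)$, then $T'_y$ excludes $x$, so $u$
and $x$ are separated. Otherwise $\varphi_E(x)=y_E$ for some $E$ containing $x$.
In that case $v|_{B_E}$ is a near word of $K_{y_E}$, so it is separated from
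$y_E$. Hence $S\perp S'$.
\end{proof}

\subsection{Improving product codes for every odd cycle}

It remains to supply chains for the other factor. Private pairs are one source.

\begin{lemma}\label{lem:private}
Let $u_0,\ldots,u_\ell$ be vertices of $G$ with $u_0\not\simeq u_\ell$. Suppose
that each $(u_{i-1},u_i)$ is a private pair for some code of size $a$. Then
$\ell\ge2$, and $G$ has a chain with profile $(a,1,\ell-1)$.

In particular, if $n\ge5$ and a code of size $a$ in $C_n^{\strong r}$ has a
private pair, then $C_n^{\strong r}$ has a chain with profile $(a,1,1)$.
\end{lemma}

\begin{proof}
The two vertices of a private pair are confusable, so $\ell\ge2$. For each $i$
there is a code $B_i$ of size $a-1$ with $B_i\perp\{u_{i-1},u_i\}$. The sequence
\[
B_1,\ \{u_1\},\ B_2,\ \{u_2\},\ \ldots,\ B_\ell,\ \{u_\ell\}
\]
is a chain with target $\{u_0\}$.

A private pair for a code $I$ in $C_n^{\strong r}$ has the form $(u,u+\delta)$
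with $0\ne\delta\in\{0,\pm1\}^r$. Then $(u+\delta,u+2\delta)$ is private for
$I+\delta$. Since $n\ge5$, we have $u\not\simeq u+2\delta$, so the first part
applies with $\ell=2$.
\end{proof}

\begin{theorem}\label{thm:cycles}
\leavevmode
\begin{enumerate}
\item[(i)] For every $d\ge1$ there is a $k_0$ such that, for all odd $n\ge5$ and
all $k\ge k_0$,
\[
\alpha\bigl(C_n^{\strong(kd+1)}\bigr)>\alpha(C_n)\,\alpha\bigl(C_n^{\strong d}\bigr)^k .
\]
For the same $n$ and $k$, if some code of size $a$ in $C_n^{\strong r}$ has a
private pair, then
$\alpha(C_n^{\strong(kd+r)})>a\,\alpha(C_n^{\strong d})^k$.
\item[(ii)] Let $n=2^d+1$ with $d\ge2$. For every sufficiently large $N$ not
divisible by $d$,
\[
\alpha\bigl(C_n^{\strong N}\bigr)>\Bigl(\frac n2\Bigr)^N\Bigl(1-\frac1n\Bigr)^{\lceil N/d\rceil}.
\]
The right-hand side is the largest size of a length-$N$ product of codes whose
lengths are at most $d$.
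\end{enumerate}
\end{theorem}

\begin{proof}
Let $I$ be an optimal code in $C_n^{\strong d}$, and put $M=|I|$.
Theorem~\ref{thm:catalyst}, with $\Delta=2$ and $\tau=0$, gives a catalyst with
profile $(M^{k_0},1)$, where $k_0$ depends only on $d$.

Suppose that $C_n^{\strong r}$ has a chain with profile $(a,y,j)$, where
$j\ge1$. Theorem~\ref{thm:product} gives a code of length $jk_0d+r$ with more
than $aM^{jk_0}$ words. Multiplying by further copies of $I$ yields
\begin{equation}\label{eq:gain}
\alpha\bigl(C_n^{\strong(kd+r)}\bigr)>aM^k\qquad\text{for all }k\ge jk_0 .
\end{equation}
Example~1 and Lemma~\ref{lem:private} supply chains with $j=1$, which
proves~(i).

For~(ii), write $N=kd+r$ with $1\le r<d$. Put $q=2^r$ and $m=(n-1)/q\ge2$. Using
the sets of Lemma~\ref{lem:baumert}, define
\[
V_{2i-2}=\bigcup_{t=1}^{m-1}L_{i+tq},\qquad V_{2i-1}=L_i\qquad(1\le i\le q),
\qquad Y=L_0 .
\]
Since $n=mq+1$, the residues $i+tq$ with $1\le t\le m-1$ are at cyclic distance
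at least $q$ from one another, from $i$, and from $i-1$. The residues $0$ and $q$
are at cyclic distance $q$. By Lemma~\ref{lem:baumert}, these sets form a chain
with profile $(mn^{r-1},\,n^{r-1},\,q-1)$, and
$mn^{r-1}=\alpha(C_n^{\strong r})$. For large $k$, inequality~\eqref{eq:gain} now
gives
\[
\alpha\bigl(C_n^{\strong N}\bigr)>\alpha\bigl(C_n^{\strong r}\bigr)M^k=(n/2)^N(1-1/n)^{k+1}.
\]

Finally, by Lemma~\ref{lem:baumert}, a product of $b$ optimal codes of lengths at
most $d$ and total length $N$ has size $(n/2)^N(1-1/n)^b$. The least possible $b$
is $\lceil N/d\rceil=k+1$.
\end{proof}

Part~(i) rules out~\eqref{eq:formula}. For the nine-cycle, part~(ii) says that
\[
\alpha\bigl(C_9^{\strong(3k+1)}\bigr)>4\cdot81^k
\qquad\text{and}\qquad
\alpha\bigl(C_9^{\strong(3k+2)}\bigr)>18\cdot81^k
\]
for all large $k$.

The two factors need not come from the same graph. An edge is \emph{critical} if
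deleting it increases the independence number. Equivalently, its ends form a
private pair for some optimal code.

\begin{corollary}\label{cor:dichotomy}
Let $G$ contain two separated vertices joined by a path of critical edges. Let
$\Gamma$ be a triangle-free vertex-transitive graph with at least one edge, and
let $d\ge1$. Then
\[
\alpha\bigl(G\strong\Gamma^{\strong kd}\bigr)>\alpha(G)\,\alpha\bigl(\Gamma^{\strong d}\bigr)^k
\]
holds for all large $k$ if $\Gamma$ is not bipartite, and for no $k$ if $\Gamma$
is bipartite.
\end{corollary}

\begin{proof}
In the first case, Lemma~\ref{lem:private} gives a chain in $G$ with
$a=\alpha(G)$. Combine Theorems~\ref{thm:product} and~\ref{thm:catalyst} as in the
proof of~\eqref{eq:gain}.

In the second case, let $n$ be the order of $\Gamma$. A regular bipartite graph
of positive degree has a perfect matching and an independent set of size $n/2$.
Thus $\Gamma^{\strong kd}$ is covered by $(n/2)^{kd}$ cliques, and a code has at
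most $\alpha(G)$ words over each of them. Since
$\alpha(\Gamma^{\strong d})\ge(n/2)^d$, the strict inequality fails.
\end{proof}

\begin{remark}[\textbf{Optimal pentagon codes of even length are rigid}]\label{rem:rigid}
Suppose that a code of size $5^k$ in $C_5^{\strong2k}$ had a private pair.
Lemma~\ref{lem:private} and the catalyst with profile $(125,2)$ would then give
more than $5^{k+3}$ words at length $2k+6$, contrary to~\eqref{eq:classical}. So
no such code has a private pair. This applies in particular to the codes $T$ and
$T'$ used in Theorem~\ref{thm:pentagon}.
\end{remark}

\section{Concluding Remarks and Open Problems}

A capacity-achieving block can be repeated in many inequivalent ways, because
the grouping of later coordinates may depend on earlier letters. All these codes
have the same size. Two of them, chosen together, can nevertheless make room for
extra words once one more coordinate is present. For the pentagon this happens
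by length seven, and for every odd cycle $C_n$ with $n\ge5$ it defeats the
repetition of any fixed block.

Three questions remain. First, is $\alpha(C_5^{\strong5})=50$? This is now the
only length at which optimality of the pentagon product code is undecided.
Second, what is the limit in Theorem~\ref{thm:pentagon}, and does it equal
$\sqrt5$? We have not tried to optimize the constant $113/56$. Third, can the
restriction $d\nmid N$ be removed from Theorem~\ref{thm:cycles}(ii) when
$d\ge3$? For $C_9$ this is equivalent to $\Theta(C_9)>81^{1/3}$. Our argument
also applies to $C_5$, where the restriction is necessary, so a positive answer
needs a further idea.

\section*{Code and Reproducibility}
No computer search or machine verification was used. The $252$-word code is
specified by~\eqref{eq:code} and Step~2 of the proof of
Theorem~\ref{thm:pentagon}. Appendix~\ref{app:words} lists its three small parts.

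\section*{Disclosure of AI Use}
The constructions, proofs and text of this paper were produced by an AI system.

\appendix
\section{The Small Parts of the 252-Word Code}\label{app:words}

The table lists the words of $\mathcal C$ with first letter $0$, $2$ or $3$. Each
entry gives the last six letters in the order $x_0x_1\ y_0y_1\ c_0c_1$. The other
$109$ words of $T$ take the first letter $1$, and the other $109$ words of $T'$
take the first letter $4$.

\begin{center}
\begin{tabular}{cccccc}
\toprule
First letter & Set & \multicolumn{4}{c}{Last six letters}\\
\midrule
0 & $Z$ & 00\ 00\ 11 & 11\ 11\ 33 & & \\
\midrule
2 & $S$ & 40\ 00\ 00 & 40\ 01\ 02 & 40\ 10\ 20 & 40\ 11\ 22\\
  &     & 14\ 00\ 00 & 14\ 01\ 20 & 14\ 10\ 02 & 14\ 11\ 22\\
  &     & 21\ 00\ 22 & 21\ 01\ 24 & 21\ 10\ 42 & 21\ 11\ 44\\
  &     & 02\ 00\ 22 & 02\ 01\ 42 & 02\ 10\ 24 & 02\ 11\ 44\\
\midrule
3 & $S'$ & 00\ 40\ 22 & 01\ 40\ 20 & 10\ 40\ 02 & 11\ 40\ 00\\
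  &      & 00\ 14\ 22 & 01\ 14\ 02 & 10\ 14\ 20 & 11\ 14\ 00\\
  &      & 00\ 21\ 44 & 01\ 21\ 42 & 10\ 21\ 24 & 11\ 21\ 22\\
  &      & 00\ 02\ 44 & 01\ 02\ 24 & 10\ 02\ 42 & 11\ 02\ 22\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
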